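\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\allowdisplaybreaks

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\elltwo}[1]{\left\|{#1}\right\|_2}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\braket}[2]{\langle #1|#2\rangle}

\title{{\bf A quantum Johnson-Lindenstrauss lemma via Clifford circuits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Johnson-Lindenstrauss lemma~\cite{JL} embeds $n$ vectors of $\C^{d_1}$
into $O(\epsilon^{-2}\log n)$ dimensions with distortion $1\pm\epsilon$.
In Sen's quantum version~\cite{Sen}, one applies a random unitary and
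measures the name of a block of $d_2=O(\epsilon^{-2}\log(nd_1/\delta))$
coordinates. With probability $1-\delta$ over the unitary, {\em every}
block has almost uniform probability and almost preserves all the inner
products. The proof is a union bound over the blocks, and uses a unitary
design whose order grows with $\log d_1$.

We ask how many non-Clifford gates this guarantee needs, and show that the
number does not grow with $d_1$. A uniformly random Clifford unitary
already works with $d_2=O(\epsilon^{-2}n^2\delta^{-1}\log d_1)$, which
matches the Haar measure for constant $n$ and $\delta$. For general $n$
and $\delta$, adding $O(\epsilon^{-2}\log(n/\delta))$ Toffoli gates
recovers Sen's block size. We also prove a lower bound which shows that
this number of gates is optimal for constant $\epsilon$, and that the
factor $n^2/\delta$ is needed without them.

The proof combines the potential function of Jaber, Kumar and
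Zuckerman~\cite{JKZ} for linear hashing with a time reversal argument. As
an application, a random quadratic phase flattens the Walsh-Hadamard
transform of any vector, with constant probability, as well as independent
signs do.
\end{abstract}

\section{Introduction}
The Johnson-Lindenstrauss lemma says that the geometry of $n$ points in
$\C^{d_1}$ survives a random rotation followed by a projection onto
$O(\epsilon^{-2}\log n)$ coordinates. When the points are quantum states,
we cannot choose the projection. We can only divide the coordinates into
blocks of size $d_2$ and measure which block the state lies in.

Sen~\cite{Sen} proved that, with high probability over the rotation, all
$d_1/d_2$ blocks are good at the same time. Each has probability
$(1\pm O(\epsilon))d_2/d_1$, and inside each the collapsed states have
almost their original inner products. This is much stronger than a
statement about a typical block. No outcome, however it was selected,
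changes the odds between two of the states by more than a factor
$1\pm O(\epsilon)$. The guarantee comes from a union bound over the
blocks, for which the rotation is drawn from a unitary $t$-design with
$t=\Theta(\log(nd_1/\delta))$.

In fault tolerant computation, Clifford gates are cheap and other gates
are expensive. It is therefore natural to ask how many non-Clifford gates
are needed to make every block good. Clifford unitaries alone look
unpromising. They do not form a $4$-design, and for a stabiliser input
each block is bad with probability about $1/d_2$. So the union bound gives
nothing unless $d_2$ is at least of order $\sqrt{d_1}$.

We show that it is the union bound that fails here, and not the Clifford
group. Our results, Theorems~\ref{thm:main} and~\ref{thm:lower}, are as
follows.
\begin{enumerate}
\item
A uniformly random Clifford unitary makes every block good with
$d_2=O(\epsilon^{-2}n^2\delta^{-1}\log d_1)$. Thus for constant
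$n,\epsilon,\delta$, one may measure all but $\log m+O(1)$ of $m$ qubits.
A Haar random unitary can do no better.
\item
A random circuit with $O(\epsilon^{-2}\log(n/\delta))$ Toffoli gates makes
every block good with $d_2=O(\epsilon^{-2}\log(nd_1/\delta))$.
\item
Circuits with $k$ Toffoli or $T$ gates need
$8^kd_2=\Omega(\min\{d_1,n^2/\delta\})$.
\end{enumerate}

The main step is to show that the amplitudes of a Clifford-rotated state
have a subgaussian histogram. We study the moment generating function
$\Phi$ of this histogram. A Hadamard gate applied in a random direction of
$\F_2^m$ adds amplitudes in random pairs. As in the central limit theorem,
this bounds the new value of $\Phi(\sqrt2\lambda)$ by about the old value
of $\Phi(\lambda)^2$. Iterating this step controls different values of
$\lambda$ at different times, whereas we need all of them for one state.
However, the step is its own inverse and preserves the distribution of the
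state. Going forward and then back shows that a {\em single} state
satisfies $\Phi(2\lambda)\lesssim\Phi(\lambda)^4$ at all scales. So
control of the bulk of the histogram propagates to its extreme tail, with
no union bound over coordinates.

Our results have some limitations. The Toffoli count is shown to be
optimal only for constant $\epsilon$. For Clifford unitaries, the factors
$\epsilon^{-2}\log d_1$ and $n^2/\delta$ are each needed, but we do not
know whether their product is. The second construction uses ancillas,
which lengthen the block name by $O(\log(n/\delta))$ bits. We have not
optimised the constants, and they are large.

\paragraph{Related work:}
The classical analogue of our question is whether a random linear hash
function balances all its bins. It was studied by Alon,
Dietzfelbinger, Miltersen, Petrank and Tardos~\cite{ADMPT}. Two-sided
bounds were proved by Dhar and Dvir~\cite{DD} and recently by
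Lund~\cite{Lund}. Jaber, Kumar and Zuckerman~\cite{JKZ} obtained the
optimal maximum load from an exponential potential whose expectation is at
most squared at each step. That idea is theirs, and
Fact~\ref{fact:hash} below is essentially their argument. Hashing adds
nonnegative loads that are bounded from the start. Amplitudes interfere,
and our main task is to obtain a substitute for that bound.

The moments of random stabiliser states were computed by Gross, Nezami and
Walter~\cite{GNW}. With a union bound, they show that the largest outcome
probability in a random stabiliser basis is at most $2^{O(\sqrt m)}/2^m$.
We know of no better earlier bound for arbitrary states, and we improve it
to the optimal $O(m)/2^m$.

There is much work on designs made of Clifford gates and a few
others~\cite{HMHEGR,LOHEB,UD}, and on the overlaps of the resulting
states~\cite{MCDT}. The non-Clifford cost in these works grows with the
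order of the design, so inserting them into Sen's proof gives a cost that
grows with $d_1$. Lemma~\ref{lem:moments} below is a moment estimate of
the same kind, which we prove in the form we need. Our point is that
moments of order $O(\log(n/\delta))$ suffice. Block projections have also
been used in estimation protocols~\cite{AS,LTK}.

\section{Preliminaries}
\label{sec:prelim}
All dimensions are powers of two, with $d_1=2^m\ge2$ and
$d_2=2^q\le d_1$. We write $\avg$ for the uniform average over a finite
set, and $\E$ for the expectation over a random circuit. The
{\em amplitude function} of a unit vector $\ket\psi\in\C^d$, $d=2^N$, is
\[
w(x):=\sqrt d\,\braket{x}{\psi},\qquad x\in\F_2^N,
\]
so that $\avg|w|^2=1$. Let $\Pi_j$ project onto the basis states whose
last $N-q$ bits, the {\em block name}, equal $j$. We call $\ket\psi$
{\em $\epsilon$-balanced} if
$\elltwo{\Pi_j\ket\psi}^2\in(1\pm\epsilon)d_2/d$ for all $j$.
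Equivalently, the average of $|w|^2$ over each block lies in
$1\pm\epsilon$.

The following definition is the conclusion of \cite[Theorem~1]{Sen}, with
ancillas allowed.
\begin{definition}[{\bf Quantum Johnson-Lindenstrauss transform}]
A random isometry $U:\C^{d_1}\to\C^d$ is an
{\em $(n,\epsilon,\delta)$-transform with block size $d_2$} if, for any
unit vectors $v_1,\ldots,v_n$, with probability at least $1-\delta$,
\[
\elltwo{\Pi_jUv_i}\in(1\pm\epsilon)\sqrt{d_2/d}
\quad\mbox{and}\quad
\left|
\frac{\braket{\Pi_jUv_i}{\Pi_jUv_{i'}}}
     {\elltwo{\Pi_jUv_i}\elltwo{\Pi_jUv_{i'}}}
-\braket{v_i}{v_{i'}}\right|\le8\epsilon
\qquad\forall\, i,i',j.
\]
\end{definition}
A unitary circuit $V$ {\em implements} $U$ if
$V(v\otimes\ket{0\cdots0})=Uv\otimes\ket{0\cdots0}$ for all $v$. The
qubits that end in $\ket0$ are called the {\em workspace}.

\subsection{Clifford unitaries}
The Clifford group is the normaliser of the Pauli group. Up to phases it
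is generated by the Hadamard, phase and CNOT gates, and it contains the
invertible linear maps of the basis labels. A {\em uniform Clifford
unitary} is a Haar random element of this group. In particular, it has a
uniformly random global phase.

Let $\Sigma_r$ be the set of $r$-dimensional subspaces
$T\subseteq\F_2^r\oplus\F_2^r$ that contain the all-ones word and satisfy
$|x|\equiv|y|\pmod4$ for all $(x,y)\in T$. Here $|\cdot|$ is the Hamming
weight. Every such $T$ is a self-dual code. For a state $\psi$ on $N$
qubits, define
\[
\langle\psi\rangle_T:=
\sum_{(x_1,\ldots,x_{2r})}\;
\prod_{i\le r}\overline{\braket{x_i}{\psi}}\;\prod_{i>r}\braket{x_i}{\psi},
\]
where the sum is over the $N\times2r$ matrices, with columns $x_i$, whose
rows all lie in $T$. This quantity is multiplicative under tensor products
of states.

\begin{fact}[{\cite[Theorems~4.3 and~5.3]{GNW}}]
\label{fact:gnw}
We have $|\Sigma_r|=\prod_{i=0}^{r-2}(2^i+1)$. If $C$ is a uniform
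Clifford unitary and $w$ is the amplitude function of $C\psi\in\C^d$, then
for every $x$,
\[
\E|w(x)|^{2r}=
\prod_{i=0}^{r-2}\left(1+\frac{2^i}{d}\right)^{-1}
\sum_{T\in\Sigma_r}\langle\psi\rangle_T.
\]
\end{fact}
We always have $|\langle\psi\rangle_T|\le1$. Indeed, the complement of an
information set of $T$ is an information set of $T^\perp=T$. The columns
in either set range freely and determine the others, so
$\langle\psi\rangle_T$ is an inner product of two unit vectors. In
particular,
\begin{equation}
\label{eq:sixth}
\E|w(x)|^6\le|\Sigma_3|=6.
\end{equation}

The {\em slice rank} of a trilinear form $\tau$ over $\F_2$ is the least
number of terms in an expression of $\tau$ as a sum of products, each of a
linear form in one argument and a bilinear form in the other two. Its
{\em analytic rank} is $-\log_2\Pr_{a,b}[\tau(a,b,\cdot)\equiv0]$. A
linear relation between the two was proved in~\cite{AKZ,CM}. We quote the
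version in \cite[Theorem~1.2]{Lampert}.
\begin{fact}
\label{fact:slice}
A trilinear form over $\F_2$ of analytic rank $\alpha$ has slice rank at
most $5\alpha+4\log_2(\alpha+1)+29$.
\end{fact}
A nonzero form has $\alpha\ge\log_2(4/3)$, so the slice rank is always at
most $81\alpha$.

\subsection{Linear hashing}
For a real function $F$ on an $\F_2$-vector space of size $M\ge2$, we have
\begin{equation}
\label{eq:pair}
\avg_{a\ne0}\,\avg_xF(x)F(x+a)
=\frac{M(\avg F)^2-\avg F^2}{M-1}\le(\avg F)^2.
\end{equation}
For $g:\F_2^N\to\R$ and a subspace $W$, define
\[
L(g):=\ln\avg e^{g},\qquad g_W(x):=\sum_{y\in W}g(x+y).
\]
Note that $\avg g\le L(g)$ and $\max g\le L(g)+\ln2^N$.

\begin{fact}[after \cite{JKZ}]
\label{fact:hash}
Let $W$ be a uniformly random subspace of dimension $p$, and let $u>0$.
Then
\[
\E L(g_W)\le2^pL(g),\qquad
\Pr[L(g_W)>2^p(L(g)+u+1)]\le2e^{-u}.
\]
\end{fact}
\begin{proof}
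Build $W$ through a chain $0=W_0\subset\cdots\subset W_p$, adding at each
step a uniform vector outside the current subspace. Let $L_i:=L(g_{W_i})$.
Applying (\ref{eq:pair}) on $\F_2^N/W_i$ gives
$\E[e^{L_{i+1}}\mid W_i]\le e^{2L_i}$. The first claim follows by Jensen's
inequality. By Markov's inequality, $L_{i+1}\le2L_i+u+i$ for all $i$,
except with probability $\sum_ie^{-u-i}\le2e^{-u}$. In that case
$2^{-p}L_p\le L_0+\sum_i(u+i)2^{-i-1}\le L_0+u+1$.
\end{proof}

\section{A transform with few non-Clifford gates}
\label{sec:main}
We begin with the results for a single vector. Their proofs are deferred
to Sections~\ref{sec:proofclifford} and~\ref{sec:proofdoped}. Throughout,
$c$ is a sufficiently large absolute constant.

\begin{proposition}
\label{prop:clifford}
Let $v\in\C^{d_1}$ be a unit vector, $C$ a uniform Clifford unitary and
$w$ the amplitude function of $Cv$. Let $0<\epsilon,\delta<1$.
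\begin{enumerate}
\item[(a)]
With probability at least $1-\delta$, we have $\avg\exp(|w|^2/K)\le4$,
where $K:=128\,\delta^{-1/2}\ln(16/\delta)$.
\item[(b)]
If $d_2\ge c\,\epsilon^{-2}\delta^{-1}\log d_1$, then $Cv$ is
$\epsilon$-balanced with probability at least $1-\delta$.
\end{enumerate}
\end{proposition}

To make the dependence on $\delta$ logarithmic, we use the following
random isometry $U_{k,D}$, where $D=2^{q_0}\le d_2$.
\begin{enumerate}
\item
Append $k$ copies of
$\ket\chi:=8^{-1/2}\sum_{x\in\F_2^3}(-1)^{x_1x_2x_3}\ket x$. The dimension
becomes $d=8^kd_1$.
\item
Apply a uniform Clifford unitary to all the qubits.
\item
Write a basis label as $(z,y)$, where $z$ consists of the first $q_0$
bits. Apply $\ket{z,y}\mapsto\ket{z,y+\pi(z)}$ for a uniformly random
function $\pi$.
\item
Apply a uniformly random invertible linear map to $y$.
\end{enumerate}
Step~1 takes $k$ Toffoli gates. For Step~3, we compute the $D$ multilinear
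monomials in $z$ into the workspace, add the required ones to the bits of
$y$, and uncompute. So $U_{k,D}$ uses at most $k+2D$ Toffoli gates, and
its other gates are Clifford. The circuit can be sampled and applied in
time polynomial in $m$, $k$ and $D$.

\begin{proposition}
\label{prop:doped}
Let $0<\epsilon,\delta<1/2$. There are $k=O(\log(1/\delta))$ and
$D=O(\epsilon^{-2}\log(1/\delta))$ with the following property. If
$d_2\ge c\,\epsilon^{-2}\log(d_1/\delta)$ and $v\in\C^{d_1}$ is a unit
vector, then $U_{k,D}\,v$ is $\epsilon$-balanced with probability at least
$1-\delta$.
\end{proposition}

We can now prove our main theorem.
\begin{theorem}
\label{thm:main}
Let $0<\epsilon,\delta<1/4$. There is an absolute constant $c'$ such that
the following hold.
\begin{enumerate}
\item[(a)]
A uniform Clifford unitary is an $(n,\epsilon,\delta)$-transform for every
block size $d_2\ge c'\epsilon^{-2}n^2\delta^{-1}\log d_1$.
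\item[(b)]
For every block size $d_2\ge c'\epsilon^{-2}\log(nd_1/\delta)$, there is
an efficient $(n,\epsilon,\delta)$-transform implemented by Clifford gates
and $O(\epsilon^{-2}\log(n/\delta))$ Toffoli gates.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider the vectors $v_i$, and $v_i+\omega v_{i'}$ for $i<i'$ and
$\omega^4=1$. There are at most $2n^2$ of them. Apply
Proposition~\ref{prop:clifford}(b) or Proposition~\ref{prop:doped}, with
failure probability $\delta/(2n^2)$, to the normalisation of each nonzero
one. With probability at least $1-\delta$, every map
$A_j:=\sqrt{d/d_2}\,\Pi_jU$ preserves all their squared lengths within a
factor $1\pm\epsilon$. By polarisation,
\[
|\braket{A_jv_i}{A_jv_{i'}}-\braket{v_i}{v_{i'}}|
\le\frac\epsilon4\sum_\omega\elltwo{v_i+\omega v_{i'}}^2=2\epsilon.
\]
After dividing by $\elltwo{A_jv_i}\elltwo{A_jv_{i'}}\in1\pm\epsilon$, the
error is at most $3\epsilon/(1-\epsilon)\le4\epsilon$.
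\end{proof}

The lower bound starts from the familiar observation that a few
non-Clifford gates leave a large group of Pauli operators intact
(see e.g.~\cite{GIKL}).
\begin{theorem}
\label{thm:lower}
Let $\epsilon<1/8$ and $\delta\le1/2$. Suppose that an
$(n,\epsilon,\delta)$-transform with block size $d_2$ is implemented by
circuits with Clifford gates, any number of ancillas, and at most $k$
Toffoli or $T$ gates. Then
\[
8^kd_2\ge\min\left\{d_1,\ \frac{n(n-1)}{8\delta}\right\}.
\]
\end{theorem}
\begin{proof}
We may assume that $s:=m-q-3k\ge1$. Fix one of the circuits $V$, with $a$
ancillas, implementing an isometry $U$. The $Z$-strings on the name and
workspace qubits form a vector space of dimension $m+a-q$. Conjugate them
backwards through $V$, and at each non-Clifford gate keep only those that
commute with it. This imposes at most three linear conditions per gate. We
obtain a subspace $S$ of dimension at least $s+a$ such that
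$\tilde P:=V^\dagger PV$ is a Pauli operator for all $P\in S$.

Let $S_0\subseteq S$ consist of the strings supported on the workspace.
For $P\in S_0$, the operator $\tilde P$ fixes every
$v\otimes\ket{0^a}$, so it is a $Z$-string on the ancillas. The operators
$\tilde P$, $P\in S$, commute with these strings. Hence their $X$-parts on
the ancillas lie in a space of dimension $a-\dim S_0$. That $X$-part
therefore vanishes on a subspace of dimension at least $s+\dim S_0$. In
this subspace choose $S_1$ of dimension $s$ with $S_1\cap S_0=\{I\}$.

There is now a linear map $\xi:S_1\to\F_2^m$ such that
$P'U\ket x$ equals $U\ket{x+\xi(P)}$ up to a phase, for all $x$ and all
$P\in S_1$. Here $P'$ is the part of $P$ on the name qubits, and $P'\ne I$
if $P\ne I$. Take as inputs $n$ independent uniform basis states
$\ket{x_1},\ldots,\ket{x_n}$.

If $\xi(P)=0$ for some $P\ne I$, then $U\ket{x_1}$ is an eigenvector of
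$P'$. Half the blocks then have weight zero, and $U$ fails. Otherwise the
image $\Xi$ of $\xi$ has dimension $s$. Suppose that
$x_i+x_{i'}\in\Xi\setminus\{0\}$. Since $\Pi_jP'=\pm\Pi_j$, these two
orthogonal inputs have parallel images in every block, and again $U$
fails. These events are pairwise independent as $\{i,i'\}$ varies, and the
expected number that occur is at least
\[
\mu:=\binom n2 2^{s-1-m}=\frac{n(n-1)}{4\cdot8^kd_2}.
\]
By the second moment inequality, one of them occurs with probability at
least $\mu/(1+\mu)$. Averaging over $V$ gives $\delta\ge\mu/(1+\mu)$, and
so $\mu\le2\delta$.
\end{proof}

Taking $k=0$ shows that the factor $n^2/\delta$ in
Theorem~\ref{thm:main}(a) is needed. Next, let $\epsilon$ be constant and,
say, $n^2/\delta\le d_1\le2^n$. Then the block size
$O(\log(nd_1/\delta))$ requires $\Omega(\log(n/\delta))$ Toffoli or $T$
gates for large $n$, which matches Theorem~\ref{thm:main}(b).

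Finally, no distribution on unitaries can remove the dependence on $d_1$
from the block size. For a Haar random input, the block weights are
independent Gamma variables of shape $d_2$, divided by their sum. Their
largest relative deviation is typically at least of order
$\sqrt{\log(d_1/d_2)/d_2}$.

\section{An application}
\label{sec:application}
Proposition~\ref{prop:clifford}(a) implies that
$\max_x|w(x)|^2\le K\ln(4d_1)$. So for every $m$-qubit pure state, $99\%$
of the stabiliser bases give a measurement outcome of min-entropy at least
$m-\log m-O(1)$. This is optimal, as a Haar random state shows.

There is also a purely classical consequence. The fast
Johnson-Lindenstrauss transform of Ailon and Chazelle~\cite{AC} first
flattens a vector by applying independent random signs and then the
Walsh-Hadamard transform. The signs can be replaced by a random quadratic
phase. Let $A$ be a uniformly random symmetric $m\times m$ matrix of zeros
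and ones, and evaluate $x^TAx$ over the integers. We claim that for every
unit vector $v$, with probability at least $1-2.5\,\delta$,
\[
\max_{y\in\F_2^m}
\Bigl|\sum_{x\in\F_2^m}v_x\,(\sqrt{-1})^{x^TAx}(-1)^{x\cdot y}\Bigr|^2
\le K\ln(4d_1).
\]
For constant $\delta$ the right hand side is $O(\log d_1)$, just as for
independent signs.

To see this, note that the sum is the amplitude function of $v$ in the
joint eigenbasis of the Pauli operators $X^aZ^{Aa}$, $a\in\F_2^m$. These
are $2^{m(m+1)/2}$ distinct bases among the $\prod_{i=1}^m(2^i+1)$
stabiliser bases, which is a fraction greater than $0.4$. A uniform
Clifford unitary selects a uniform stabiliser basis, and $\max|w|$ depends
only on the basis. Conditioning on this family therefore multiplies the
failure probability by at most $2.5$.

\section{Proof of Proposition~\ref{prop:clifford}}
\label{sec:proofclifford}
We work on $N$ qubits, with $d=2^N$. For $f:\F_2^N\to\R$, define
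\[
\Phi_f(\lambda):=\avg_x\cosh(\lambda f(x)),\qquad
\Lambda_f(\lambda):=\ln\Phi_f(\lambda).
\]
Both are even in $\lambda$ and nondecreasing for $\lambda\ge0$.

For $a\ne0$, let $p$ be the first position with $a_p=1$, and let
$B_a:=(X^a+Z_p)/\sqrt2$. That is,
\[
(B_af)(x)=\frac{f(x+a)+(-1)^{x_p}f(x)}{\sqrt2}.
\]
This is a Hadamard gate on qubit $p$ conjugated by CNOT gates. So $B_a$ is
a real Clifford unitary and $B_a^2=I$. Applying the identity
$\cosh(\alpha+\beta)+\cosh(\alpha-\beta)=2\cosh\alpha\cosh\beta$ to each
pair $\{x,x+a\}$, we get
\[
\Phi_{B_af}(\sqrt2\lambda)=\avg_x\cosh(\lambda f(x))\cosh(\lambda f(x+a)).
\]
By (\ref{eq:pair}),
\begin{equation}
\label{eq:step}
\avg_{a\ne0}\Phi_{B_af}(\sqrt2\lambda)
=\frac{d\,\Phi_f(\lambda)^2-\frac12(1+\Phi_f(2\lambda))}{d-1}
\le\Phi_f(\lambda)^2.
\end{equation}

Call a random real function $f$ {\em stationary} if $\avg f^2\le1$ and
$B_af$ has the same distribution as $f$ for every $a\ne0$. If $w$ is the
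amplitude function of a fixed state rotated by a uniform Clifford unitary,
then $\operatorname{Re}w$ and $\operatorname{Im}w$ are stationary.

\begin{lemma}
\label{lem:doubling}
Let $f$ be stationary.
\begin{enumerate}
\item[(a)]
For all $\lambda,u>0$, we have
$\Pr[\Lambda_f(2\lambda)>4\Lambda_f(\lambda)+3u]\le2e^{-u}$.
\item[(b)]
For $0<\lambda\le1$, we have $\Pr[\Lambda_f(\lambda)>1]\le\lambda^4/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Choose $a\ne0$ uniformly and independently of $f$, and let $g:=B_af$.
By (\ref{eq:step}) and Markov's inequality,
\[
\Lambda_g(\sqrt2\lambda)\le2\Lambda_f(\lambda)+u
\]
except with probability $e^{-u}$. By stationarity, the distribution of $g$
given $a$ does not depend on $a$. So $a$ is also independent of $g$. Since
$f=B_ag$, the same argument run backwards gives
\[
\Lambda_f(2\lambda)\le2\Lambda_g(\sqrt2\lambda)+u
\]
except with probability $e^{-u}$. Combining the two inequalities
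proves~(a).

(b) Let $s:=\avg f^2$. Stationarity, (\ref{eq:step}) and Jensen's
inequality give $\E\Lambda_f(\sqrt2\lambda)\le2\E\Lambda_f(\lambda)$.
Since $|f|\le\sqrt d$, it follows that
\[
\E\Lambda_f(\lambda)\le\lim_{i\to\infty}2^i\E\Lambda_f(2^{-i/2}\lambda)
=\frac{\lambda^2}2\E s.
\]
On the other hand,
$\Lambda_f(\lambda)\ge\ln(1+\lambda^2s/2)\ge\lambda^2s/2-\lambda^4/8$.
So the variable $\Lambda_f(\lambda)-\lambda^2s/2+\lambda^4/8$ is
nonnegative and has mean at most $\lambda^4/8$. It exceeds $1/2$ whenever
$\Lambda_f(\lambda)>1$. Markov's inequality proves~(b).
\end{proof}

We record three deterministic implications, which are used in both this
section and the next. First, let $\lambda_i=2^i\lambda_0$, and suppose that
$\Lambda_f(\lambda_{i+1})\le4\Lambda_f(\lambda_i)+3(u+i)$ for all $i\ge0$.
Since $\sum_{i\ge0}3(u+i)4^{-i-1}=u+1/3$, we get
\begin{equation}
\label{eq:chain}
\Lambda_f(\lambda_i)\le4^i\left(\Lambda_f(\lambda_0)+u+1/3\right)
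\qquad\forall\, i\ge0.
\end{equation}

Second, suppose that $\Phi_f(\lambda)\le Ae^{B\lambda^2}$ for all
$\lambda$, both for $f=\operatorname{Re}w$ and for
$f=\operatorname{Im}w$. Averaging over a centred Gaussian $\lambda$ of
variance $1/(4B)$ gives $\avg\exp(f^2/(8B))\le\sqrt2A$. By the
Cauchy-Schwarz inequality,
\begin{equation}
\label{eq:gauss}
\avg\exp\bigl(|w|^2/(16B)\bigr)\le\sqrt2A.
\end{equation}

Third, suppose that $\avg\exp(|w|^2/K)\le5$ for some $K\ge3$, and let
$h:=|w|^2-1$. Then $\avg h=0$ and $\avg e^{|h|/K}\le8$. Using
$e^s\le1+s+\frac12s^2e^{|s|}$ and H\"older's inequality, we get, for
$0<\theta\le1/(3K)$,
\begin{equation}
\label{eq:mgf}
L(\pm\theta h)
\le\frac{\theta^2}2\bigl(\avg|h|^3\bigr)^{2/3}
   \bigl(\avg e^{|h|/K}\bigr)^{1/3}
\le\theta^2\bigl(1+\avg|w|^6\bigr).
\end{equation}

\paragraph{Proof of part (a):}
Let $f$ be $\operatorname{Re}w$ or $\operatorname{Im}w$. Put
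$\lambda_0:=\delta^{1/4}$ and $u:=\ln(16/\delta)$. By
Lemma~\ref{lem:doubling}, both $\Lambda_f(\lambda_0)\le1$ and the
hypothesis of (\ref{eq:chain}) hold, except with probability
\[
\delta/4+\sum_{i\ge0}2e^{-u-i}\le\delta/2.
\]
In that case $\Lambda_f(2^i\lambda_0)\le2u\cdot4^i$ for all $i\ge0$. By
monotonicity, $\Lambda_f(\lambda)\le1+8u\lambda^2/\sqrt\delta$ for all
$\lambda$. Now apply (\ref{eq:gauss}) with $A=e$ and $B=8u/\sqrt\delta$.

\paragraph{Proof of part (b):}
Following $C$ by a uniformly random invertible linear map does not change
its distribution. So we may take the blocks to be the cosets of a uniform
$q$-dimensional subspace $W$ that is independent of $w$. We must show that
$\max|h_W|\le\epsilon d_2$.

Let $G$ be the event in part~(a), and let $\theta:=\epsilon\delta/1100$.
Since $\sqrt\delta\ln(16/\delta)\le\ln16$, we have $\theta\le1/(3K)$. By
Fact~\ref{fact:hash}, (\ref{eq:mgf}) and (\ref{eq:sixth}),
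\[
\E\bigl[1_G\,L(\pm\theta h_W)\bigr]
\le d_2\E\bigl[1_G\,L(\pm\theta h)\bigr]\le7\theta^2d_2.
\]
The two variables $L(\pm\theta h_W)$ are nonnegative, because
$\avg h_W=0$. By Markov's inequality, with probability at least
$1-3\delta$, the event $G$ holds and both are at most
$7\theta^2d_2/\delta$. Then
\[
\frac{\max|h_W|}{d_2}\le\frac{\ln d_1}{\theta d_2}+\frac{7\theta}\delta
\le\epsilon,
\]
provided that $d_2\ge2200\,\epsilon^{-2}\delta^{-1}\ln d_1$. Replacing
$\delta$ by $\delta/3$ finishes the proof of
Proposition~\ref{prop:clifford}.

\section{Proof of Proposition~\ref{prop:doped}}
\label{sec:proofdoped}
Let $w$ be the amplitude function after Step~2, that is, of
$C(v\otimes\chi^{\otimes k})$. We first show that a single amplitude has
almost Gaussian moments up to an order proportional to $k$. We then use
Lemma~\ref{lem:doubling} to control the entire histogram, and finally
analyse Steps~3 and~4.

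\begin{lemma}
\label{lem:moments}
Let $\beta:=1/500$. If $\beta k\ge3r+1$, then
$\E|w(x)|^{2r}\in r!\,(1\pm2^{4r+2-\beta k})$.
\end{lemma}
\begin{proof}
A {\em pairing code} consists of the words that are constant on each pair
of some perfect matching of the $2r$ coordinates. For $T\in\Sigma_r$, let
$\Delta(T)$ be the least codimension of $T\cap P$ in $T$, over all pairing
codes $P$. The condition modulo $4$ shows that $\Sigma_r$ contains exactly
$r!$ pairing codes, namely those that match the first half to the second.
Each has $\langle\psi\rangle_T=1$ for every state $\psi$.

Let $\tau(a,b,b'):=\sum_ia_ib_ib'_i$, as a trilinear form on $T$. Let
$\alpha$ be its analytic rank and $\sigma$ its slice rank. By the
definition of $\chi$,
\[
\langle\chi\rangle_T=\avg_{a,b,b'\in T}(-1)^{\tau(a,b,b')}=2^{-\alpha}.
\]
We claim that $\Delta(T)\le6\sigma$. This is in the spirit of Kneser's
theorem for codes~\cite{MZ}, but we argue directly.

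We may assume that $\kappa:=r-\sigma>0$. The linear forms in a slice
decomposition vanish on a subcode $T'$ of dimension $\kappa$, and $\tau$
vanishes on $T'\times T'\times T'$. After permuting coordinates, $T'$ has
a generator matrix $(I_\kappa\mid Y)$, where $Y$ has rows
$Y_1,\ldots,Y_\kappa$ and $\kappa+2\sigma$ columns. Write $\circ$ for the
entrywise product. The vanishing of $\tau$ says that
$(Y_i\circ Y_{i'})\cdot Y_{i''}$ is one if $i=i'=i''$, and zero otherwise.
So the rows are orthonormal, and $Y$ has rank $\kappa$. The products
$Y_i\circ Y_{i'}$ with $i<i'$ are orthogonal to all the rows, so they span
at most $2\sigma$ dimensions. Since row rank equals column rank, the
vectors $\hat y:=(y_iy_{i'})_{i<i'}$, with $y$ a column of $Y$, also span
at most $2\sigma$ dimensions.

Let $y^1,\ldots,y^\rho$ be a maximal independent set among the columns of
$Y$ of weight at least two. The sets $J\subseteq[\rho]$ with
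$\sum_{l\in J}\hat y^l=0$ form a vector space $\mathcal J$ under symmetric
difference, of dimension at least $\rho-2\sigma$. For $J\in\mathcal J$,
the matrix $\sum_{l\in J}y^l(y^l)^T$ is diagonal. By independence, its
column space is the span of $\{y^l:l\in J\}$. This span is therefore a
coordinate subspace. Again by independence, the same is true when $J$ is
an intersection of members of $\mathcal J$.

Take a basis $J_1,J_2,\ldots$ of $\mathcal J$ in reduced echelon form,
with pivots $l_1,l_2,\ldots$. Let $A_i$ be the intersection of all members
of $\mathcal J$ that contain $l_i$. Then $|A_i|\ge2$, since $y^{l_i}$
alone does not span a coordinate subspace. The $A_i$ are disjoint, because
for $i'\ne i$ we have $A_{i'}\subseteq J_{i'}$ and
$A_i\subseteq J_i\cap(J_i\triangle J_{i'})=J_i\setminus J_{i'}$. Hence
$\rho-2\sigma\le\rho/2$, that is, $\rho\le4\sigma$.

As $Y$ has rank $\kappa$, its columns include at least
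$\kappa-4\sigma=r-5\sigma$ distinct vectors of weight one. Each repeats a
column of $I_\kappa$. So the words of $T'$ are constant on at least
$r-5\sigma$ disjoint pairs. Completing these to a perfect matching imposes
at most $5\sigma$ further linear conditions on $T'$. This proves the
claim.

By Fact~\ref{fact:slice}, we now have $\Delta(T)\le486\alpha$, and so
$|\langle v\otimes\chi^{\otimes k}\rangle_T|\le2^{-\beta k\Delta(T)}$. A
code with $\Delta(T)=\Delta$ is specified by a matching, a subspace of
codimension $\Delta$ of its pairing code, and $\Delta$ more words. So
there are at most $2^rr!\cdot2^{r\Delta}\cdot2^{2r\Delta}$ such codes.
Those with $\Delta\ge1$ contribute at most
\[
2^rr!\sum_{\Delta\ge1}2^{(3r-\beta k)\Delta}\le r!\,2^{4r+1-\beta k}
\]
in absolute value to the sum in Fact~\ref{fact:gnw}. The prefactor there
lies between $1-2^{r-3k}$ and $1$. The lemma follows.
\end{proof}

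\begin{lemma}
\label{lem:subgaussian}
Let $u$ be a positive integer and $k:=326u/\beta$. With probability at
least $1-18e^{-u}$, we have $\avg\exp(|w|^2/192)\le5$.
\end{lemma}
\begin{proof}
Put $t:=40u$ and $\gamma:=e^{-2u}$. Let $f$ be $\operatorname{Re}w$ or
$\operatorname{Im}w$, and drop the subscript $f$. Write
$\Phi(\lambda)=\sum_ra_r\lambda^{2r}$, where $a_r=\avg f^{2r}/(2r)!\ge0$,
and let $Q(\lambda):=\sum_{r\le t}a_r\lambda^{2r}$. Then
\begin{equation}
\label{eq:taylor}
\Phi(\lambda)\le Q(\lambda)+4^{-t}\Phi(2\lambda).
\end{equation}

We first show that $Q(\lambda)$ is concentrated. As the global phase is
uniform, $\E f(x)^{2r}=4^{-r}\binom{2r}r\E|w(x)|^{2r}$. So
Lemma~\ref{lem:moments} gives $\E a_r\in(1\pm\gamma)4^{-r}/r!$ for
$r\le2t$. Stationarity and the equality in (\ref{eq:step}) give the
identity of power series
\[
\E\bigl[\Phi(\lambda)^2\bigr]
=\left(1-\frac1d\right)\E\Phi(\sqrt2\lambda)+\frac{1+\E\Phi(2\lambda)}{2d}.
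\]
Now $Q(\lambda)^2$ is at most the sum of the terms of $\Phi(\lambda)^2$ of
degree at most $4t$. Hence
\[
\E\bigl[Q(\lambda)^2\bigr]
\le(1+\gamma)\bigl(e^{\lambda^2/2}+e^{\lambda^2}/d\bigr),
\qquad
\E Q(\lambda)\ge(1-\gamma)\bigl(e^{\lambda^2/4}-4^{-t}e^{\lambda^2}\bigr).
\]
Let $\lambda^2\le u$ and $R:=e^{-\lambda^2/4}Q(\lambda)$. Since $d$ and
$4^t$ are at least $e^{3u}$, we get $\E[R^2]\le(1+\gamma)^2$ and
$\E R\ge(1-\gamma)^2$. Therefore
\begin{equation}
\label{eq:cheb}
\Pr\bigl[Q(\lambda)>2e^{\lambda^2/4}\bigr]\le\E[(R-1)^2]\le6\gamma.
\end{equation}

Let $\lambda_i:=2^i\sqrt u$ for $i\ge-u$. By Lemma~\ref{lem:doubling} and
(\ref{eq:cheb}), the following statements fail with probability at most
$e^{-u}$, $3e^{-u}$ and $5e^{-u}$ respectively:
\begin{enumerate}
\item[(i)] $\Lambda(\lambda_{-u})\le1$;
\item[(ii)] $Q(\lambda_i)\le2e^{\lambda_i^2/4}$ for all $-u<i\le0$;
\item[(iii)] $\Lambda(\lambda_{i+1})\le4\Lambda(\lambda_i)+3(u+|i|)$ for
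all $i\ge-u$.
\end{enumerate}
Assume that all three hold. We show by induction that
$\Phi(\lambda_i)\le3e^{\lambda_i^2/4}$ for $-u\le i\le0$. The base case
is~(i). Suppose that the bound holds for $i-1$, where $i\le0$. Two
applications of (iii) give a crude bound two scales higher:
\[
\Lambda(\lambda_{i+1})\le16\Lambda(\lambda_{i-1})+30u
\le16\ln3+31u\le t\ln4.
\]
So the last term of (\ref{eq:taylor}) is at most one at $\lambda_i$.
By~(ii), $\Phi(\lambda_i)\le2e^{\lambda_i^2/4}+1\le3e^{\lambda_i^2/4}$,
which completes the induction.

For $i\ge0$, (iii) and (\ref{eq:chain}) now give
$\Lambda(\lambda_i)\le4^i(\ln3+u/4+u+1/3)\le3\lambda_i^2$. By
monotonicity, $\Phi(\lambda)\le3e^{12\lambda^2}$ for all $\lambda$. This
holds for both choices of $f$ except with probability $18e^{-u}$, and then
(\ref{eq:gauss}) gives the lemma.
\end{proof}

We now analyse Steps~3 and~4. Take $u:=\lceil\ln(24/\delta)\rceil$ and $k$
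as in Lemma~\ref{lem:subgaussian}, and fix a $w$ that satisfies its
conclusion. Then $1+\avg|w|^6\le c_1:=1+30\cdot192^3$. Let $h:=|w|^2-1$
and $\theta:=\epsilon/(3c_1)$. By (\ref{eq:mgf}),
$L(\pm\theta h)\le c_1\theta^2$. For either sign, define
\[
g(y):=\pm\theta\sum_{z\in\F_2^{q_0}}h(z,y+\pi(z)).
\]
The values $\pi(z)$ are independent and uniform. By the inequality of
arithmetic and geometric means,
\[
\E_\pi\avg_ye^{g(y)}=\prod_z\avg_ye^{\pm\theta h(z,y)}
\le\bigl(\avg e^{\pm\theta h}\bigr)^D\le e^{c_1\theta^2D}.
\]
So $L(g)\le c_1\theta^2D+u$, except with probability $e^{-u}$.

In terms of the labels after Step~3, the final blocks are the sets
$\F_2^{q_0}\times(y+W)$, where $W$ is a uniform subspace of dimension
$q-q_0$. The relative deviation of the weight of such a block from $d_2/d$
is $\pm g_W(y)/(\theta d_2)$. By Fact~\ref{fact:hash},
\[
L(g_W)\le\frac{d_2}D\bigl(c_1\theta^2D+2u+1\bigr),
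\]
except with a further probability $2e^{-u}$. Using both signs, we find
that every relative deviation has absolute value at most
\[
\frac{\ln d}{\theta d_2}+c_1\theta+\frac{3u}{\theta D}.
\]
Let $D$ be the least power of two that is at least $9u/(\theta\epsilon)$.
Since $\ln d=\ln d_1+O(u)$, the hypothesis on $d_2$ ensures that
$d_2\ge D$ and $d_2\ge3\ln d/(\theta\epsilon)$. Each of the three terms is
then at most $\epsilon/3$. The total failure probability is at most
$18e^{-u}+6e^{-u}\le\delta$. This proves Proposition~\ref{prop:doped}.

\end{document}
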